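# On the expressive power of a 3-level quantified syllogistic over collections of bounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which relations among sets and collections of sets of bounded size can be expressed in the unrestricted three-sorted syllogistic 3LQS, when auxiliary variables and auxiliary individuals are allowed. They are exactly those obtained by forbidding a recursively enumerable family of finite patterns and then hiding some set variables. In particular, a class of hypergraphs of bounded rank that is determined by its finite induced subhypergraphs is expressible if and only if its finite non-members are recursively enumerable. General union is not expressible, even for collections of pairs. The proof rests on a reconstruction theorem for ordered hypergraphs, which compensates for the lack of ordered pairs in the language. Finally, we show that the characterization fails without the bound on the size of the members of collections.

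## 1 Introduction

Computable set theory investigates fragments of set theory, traditionally called *syllogistics*, from an algorithmic point of view [3, 7]. In a *stratified* syllogistic, different sorts of variables range over individuals, sets of individuals, collections of such sets, and so on. Early examples are the two-sorted language 2LS [9] and the three-sorted language 3LSSPU [2], whose primitives include singleton, powerset, and general union.

Cantone and Nicolosi Asmundo [4] replaced such primitives by quantifiers. Their language 3LQS has only the symbols $=$ and $\in$, and it allows universal individual quantifiers to be nested inside universal set quantifiers. Working in a fragment $3LQS^R$, they wrote formulae for set formers, the powerset operator, and several of its variants. General union and ordered pairs were left to future extensions. Related languages with a fourth sort and with finite enumerations appear in [5, 6]. In these papers expressiveness is established one construct at a time. We ask what the whole range of expressible constructs is.

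We answer this question for the unrestricted language 3LQS and for constructs of *bounded rank*, namely those whose collection arguments have members of size at most some fixed $h$. The same kind of bound is imposed in the sublanguages $(3LQS^R)^h$ of [4]. The arguments themselves may be infinite, and formulae may use auxiliary individuals and auxiliary variables of any rank. We prove that the only limits to expressiveness come from compactness and computability: up to hiding set variables, the expressible constructs are those defined by a recursively enumerable (r.e.) family of forbidden finite patterns.

The closest earlier result is the theorem of Kleene [13] and of Craig and Vaught [8]. It states that an r.e. first-order theory in a finite signature, with no finite models, is finitely axiomatizable using additional predicates. Higman [11] and Hochman [12] proved statements of the same kind for groups and for subshifts. The Kleene–Craig–Vaught construction uses auxiliary binary relations and existence axioms to code sequences. It fails if only unary predicates of individuals may be added (see [18] for a recent account). In 3LQS that construction is unavailable. An atom $Z\in A$ is symmetric in the elements of $Z$, and we shall see that one cannot even require each individual to belong to some member of $A$.

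Instead, we label every finite set with the isomorphism type of an *ordered* hypergraph, without recording which element occupies which position. Our main combinatorial result is that, in bounded rank, a locally consistent labelling of this kind always comes from a linear order. It is in the spirit of Frasnay's theorem on gluing chains [10], and its proof analyses vertex-deleted ordered substructures, which were studied for graphs by Bollobás, Brightwell and Morris [1]. By contrast, unordered hypergraphs are not in general determined by their vertex-deleted substructures [14].

The paper is organized as follows. Section 2 recalls the language and defines expressibility. Section 3 proves the reconstruction theorem, and Section 4 the characterization. Section 5 gives applications, including the inexpressibility of general union, and shows that the bound on the rank is needed. Section 6 concludes. We work in ZFC.

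## 2 The language 3LQS and its constructs

### 2.1 Syntax and semantics

The language has *individual* variables $x,y,z,\dots$, *set* variables $X,Y,Z,\dots$, and *collection* variables $A,B,C,\dots$. Its formulae are the propositional combinations of the following atoms:

- level 0: $x=y$ and $x\in X$;
- level 1: $X=Y$, $X\in A$, and $(\forall z_1)\dots(\forall z_n)\varphi_0$, where $\varphi_0$ is a propositional combination of level 0 atoms;
- level 2: $(\forall Z_1)\dots(\forall Z_m)\varphi_1$, where $\varphi_1$ is a propositional combination of atoms of levels 0 and 1.

An interpretation $\mathcal M=(D,M)$ has a nonempty domain $D$ and assigns values $Mx\in D$, $MX\subseteq D$, and $MA\subseteq\mathrm{pow}(D)$. Set quantifiers range over all subsets of $D$.

If $t$ is a Boolean term in set variables, then $|t|\le k$ can be written as a level 1 atom with $k+1$ quantifiers. Hence $|t|=k$, $t\subseteq t'$, and $t=t'$ are available as well. Inside a level 2 atom we also write $t\in A$. This abbreviates the use of a further quantified variable $Z$ with the premise $Z=t$.

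### 2.2 Expressible constructs

A *signature* $\sigma$ consists of set variables $X_1,\dots,X_r$ and collection variables $A_1,\dots,A_p$. A *$\sigma$-system* $S$ consists of a possibly empty set $E$, subsets $X_i^S\subseteq E$, and collections $A_j^S\subseteq\mathrm{pow}(E)$. It has *rank at most $h$* if every member of every $A_j^S$ has at most $h$ elements. We always assume $h\ge1$.

The *regions* $E_\varepsilon$, for $\varepsilon\in\{0,1\}^r$, are the cells of the Venn diagram of the sets $X_i^S$ in $E$. For $V\subseteq E$, the *subsystem* $S[V]$ has domain $V$, sets $X_i^S\cap V$, and collections $A_j^S\cap\mathrm{pow}(V)$. A *construct* is a class of $\sigma$-systems closed under isomorphism. It has rank at most $h$ if all its members do.

**Definition 1.** Let $X_0$ be a distinguished set variable outside $\sigma$. The *$\sigma$-trace* of an interpretation $\mathcal M$ is the system with domain $MX_0$, sets $MX_i\cap MX_0$, and collections $MA_j\cap\mathrm{pow}(MX_0)$. A formula *expresses* the construct formed by the $\sigma$-traces of its models.

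Thus the other free variables of the formula are auxiliary, and so are the individuals outside $MX_0$.

**Definition 2.** A *pattern* is a pair $(F,J)$, where $F$ is a finite $\sigma$-system and $J\subseteq\{0,1\}^r$. A system $S$ *contains* $(F,J)$ if there is $V\subseteq E$ with $S[V]\cong F$ and $E_\varepsilon\subseteq V$ for all $\varepsilon\in J$.

For a set $\Gamma$ of patterns, $\mathrm{Forb}_h(\Gamma)$ is the class of systems of rank at most $h$ that contain no pattern from $\Gamma$. A *monadic projection* of a construct is obtained by dropping some set variables from its signature.

For $J=\emptyset$, a pattern is just an induced subsystem. The component $J$ allows one to say that a region has been exhausted. For instance, "$X_1$ is infinite" has the form $\mathrm{Forb}_h(\Gamma)$. So does "$X_1$ is an infinite clique of the graph $A_1$", and hence the existence of an infinite clique is a monadic projection of such a class.

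### 2.3 The linking condition

In [4], the fragment $3LQS^R$ is defined by requiring
$$\neg\varphi_0\to\bigwedge_{i}\bigvee_{j} z_i\in Z_j \tag{1}$$
to be valid whenever $(\forall z_1)\dots(\forall z_n)\varphi_0$ occurs within $(\forall Z_1)\dots(\forall Z_m)\varphi_1$.

As printed, this condition does not restrict expressibility. Add the conjunct $(\forall z)(z\in X_U)$. Give each level 2 atom a new quantified variable $Z_0$ with the premise $Z_0=X_U$, and replace each nested $\varphi_0$ by $\bigwedge_i z_i\in Z_0\to\varphi_0$. Then (1) holds. All our results therefore apply to $3LQS^R$ so defined. Since infinity is expressible (see (3) below), the small model property stated in [4] fails under this reading.

The papers [5, 6] state the condition with $\bigwedge_j$ in place of $\bigvee_j$, which is what the proof of [4, Lemma 4(ii)] needs. Our inexpressibility results apply to that smaller fragment too, but our expressibility results do not.

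## 3 Coherent labellings

Fix $h$ and a signature, and put
$$L=(h+2)^3,\qquad \kappa=h(h+1),\qquad [n]=\{1,\dots,n\}.$$
The *colour* of a set $I$ in a system records which collections contain $I$ and, if $I$ is a singleton, the region in which it lies. A bijection between systems of rank at most $h$ is an isomorphism exactly when it preserves the colours of the sets with at most $h$ elements.

A *type* of size $n$ is a system $T$ of rank at most $h$ with domain $[n]$. For $I\subseteq[n]$, the type $T-I$ is obtained by deleting $I$ and renumbering the remaining points in increasing order. Types are compared by equality, not by isomorphism.

**Definition 3.** A *labelling* of a finite set $V$ assigns to each $Z\subseteq V$ a type $\tau(Z)$ of size $|Z|$. It is *$\mu$-coherent* if, for all $Y\subseteq Z\subseteq V$ with $|Y|\le\mu$, there is an injection $f$ of $Y$ into the domain of $\tau(Z)$ such that
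$$\tau(Z\setminus Y')=\tau(Z)-f(Y')\quad\text{for all }Y'\subseteq Y.$$

We shall prove that, for a suitable $\mu$ depending only on $h$, the restriction $|Y|\le\mu$ can be removed. The difficulty is that $\tau(Z)$ and $\tau(Z\setminus\{v\})$ need not determine the position of $v$. For example, deleting either end of an increasing path gives the same type. We first study this ambiguity.

### 3.1 Types and slides

Let $T$ be a type of size $n$. Write $a\approx b$ if $T-\{a\}=T-\{b\}$. A *class* is an equivalence class of $\approx$, and the *span* of a class $P$ is $[\min P,\max P]$. A class is *large* if it has more than $2L$ elements, and *small* otherwise.

Let $a<b$ and $a\notin I$. The *slide* of $I$ along $[a,b]$ decreases each element of $I\cap(a,b]$ by one and fixes the others. This is the action of the increasing bijection $[n]\setminus\{a\}\to[n]\setminus\{b\}$. Hence $a\approx b$ if and only if all slides along $[a,b]$ preserve colours.

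An *$x$-pair* consists of two sets $I=I_0\cup\{x\}$ and $I'=I_0\cup\{x+1\}$, where $x,x+1\notin I_0$ and $|I_0|<h$. Thus $x\approx x+1$ if and only if the two sets of every $x$-pair have the same colour. In that case the transposition of $x$ and $x+1$ is an automorphism of $T$.

**Lemma 1.** *Suppose that $a_1<\dots<a_L<x$, and that $a_t\approx b_t$ and $b_t>x$ for every $t$. Then $x\approx x+1$.*

*Proof.* Let $I,I'$ be an $x$-pair and let $U=I\cup I'$, so that $|U|\le h+1$. Discard the indices $t$ with $a_t\in U$. More than $h(h+2)^2$ indices remain, so $h+1$ of them give the same value to
$$\bigl(|U\cap[1,a_t]|,\ |U\cap[1,b_t]|\bigr).$$
Let $[a,b]$ and $[a',b']$ correspond to the first and the last of these. Then $a'\ge a+h$, $U\cap[a,a']=\emptyset$, and $U\cap(a,b]=U\cap(a',b']$. The last set contains $x$ and $x+1$.

Call the $k\le h$ elements of $I\cap(a,b]$ *mobile*. As long as some mobile element is at least $a'$, slide along $[a',b']$ if $a'$ is unoccupied, and along $[a,b]$ otherwise. Only mobile elements move, and those below $a'$ always form a possibly empty interval ending at $a'-1$. When $a'$ is occupied, this interval has at most $h-1$ elements, so $a$ is unoccupied and the slide is allowed.

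Each step lowers the sum of the elements. The process therefore stops, with the mobile elements occupying $[a'-k,a'-1]$. Starting from $I'$ we reach the same set. Hence $I$ and $I'$ have the same colour. ∎

Reversing the order gives a mirror statement: if $x+1<b_1<\dots<b_L$, with $a_t\approx b_t$ and $a_t\le x$ for every $t$, then $x\approx x+1$.

**Lemma 2.**

*(a) A large class is an interval, and all its permutations are automorphisms of $T$.*

*(b) No point lies in the spans of more than $L+1$ classes.*

*(c) If a family of spans has a connected intersection graph, then its union is covered by at most $L$ of its members.*

*Proof.* (a) Let $P$ be large and let $\min P\le x<\max P$. Then $P$ has $L$ elements below $x$ or $L$ elements above $x+1$. Apply Lemma 1 with all $b_t=\max P$, or its mirror statement with all $a_t=\min P$. In both cases $x\approx x+1$, and the claim follows.

(b) Suppose that $L+2$ spans, with left endpoints $a_1<\dots<a_{L+2}$, share a point. Lemma 1, applied to the first $L$ of them, gives $x\approx x+1$ whenever $a_{L+1}\le x<a_{L+2}$. So $a_{L+1}\approx a_{L+2}$, although these points belong to different classes.

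(c) Regard the spans as real intervals, and choose a minimal subfamily $[a_1,b_1],\dots,[a_e,b_e]$ with the same union. It can be numbered so that both sequences of endpoints increase strictly, $a_{t+1}\le b_t$, and $b_t<a_{t+2}$. Suppose that $e>L$. We show that $x\approx x+1$ whenever $a_{e-1}\le x<a_e$, which yields the contradiction $a_{e-1}\approx a_e$.

Let $I,I'$ be an $x$-pair. The set $U=I\cup I'$ meets at most $2h+2$ of the intervals. Since $e-2\ge(2h+3)h$, it misses $h$ consecutive ones, with indices $s+1,\dots,s+h\le e-2$. Put $\beta=b_{s+h}$. Then $U\cap[a_{s+1},\beta]=\emptyset$ and $x,x+1\in(\beta,b_e]$. Call the $k\le h$ elements of $I\cap(\beta,b_e]$ mobile.

For $i=1,\dots,k$ in turn, we bring the $i$-th smallest mobile element to $a_{s+i}$, keeping the later ones above $\beta$. While its position $y$ exceeds $a_{s+i}$, slide along $[a_t,b_t]$, where $t\ge s+i$ is least with $y\le b_t$. This works for the following reasons.

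- We have $a_t<y$, because either $t=s+i$ or $a_t\le b_{t-1}<y$.
- The only occupied points of $[a_{s+1},y)$ are $a_{s+1},\dots,a_{s+i-1}$. So $a_t$ is unoccupied, and the earlier mobile elements do not move.
- If $t\le s+h$, the later mobile elements do not move. If $t>s+h$, they end at positions at least $y>b_{t-1}\ge\beta$.

The elements that are not mobile never move. Thus $I$ and $I'$ are carried to the same set, and they have the same colour. ∎

By (a), the following holds for every large class $P$:

(∗) *$T-I$ does not change when $I\cap P$ is replaced by another subset of $P$ of the same size.*

The next lemma shows that large deletions are governed by small ones.

**Lemma 3.** *Let $f,g:Y\to[n]$ be injections, with $|Y|>\kappa$. If $T-f(Y')=T-g(Y')$ for every proper subset $Y'$ of $Y$, then $T-f(Y)=T-g(Y)$.*

*Proof.* Let $\alpha$ and $\beta$ be the increasing enumerations of $[n]\setminus f(Y)$ and $[n]\setminus g(Y)$. Let $I=\{i_1<\dots<i_k\}\subseteq[n-|Y|]$, with $k\le h$. We must show that $\alpha I$ and $\beta I$ have the same colour. For $y\in Y$, let $u(y)$ be the number of elements of $\alpha I$ below $f(y)$, and $w(y)$ the number of elements of $\beta I$ below $g(y)$.

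For a nonempty $Y_0\subseteq Y$, consider the type
$$T'=T-f(Y\setminus Y_0)=T-g(Y\setminus Y_0).$$
The two deletions turn $\alpha I$ and $\beta I$ into sets $I^f$ and $I^g$ of $T'$, without changing their colours. The $t$-th element of $I^f$ is $i_t+|\{y\in Y_0:u(y)<t\}|$. The same formula, with $w$ in place of $u$, describes $I^g$. If $u(y)=w(y)$ for some $y$, then $Y_0=\{y\}$ gives $I^f=I^g$, and we are done.

Otherwise, as $|Y|>h(h+1)$, two elements $y_1,y_2$ have the same pair of values $(u,w)$. By symmetry assume $u<w$, and take $Y_0=\{y_1,y_2\}$. Write $I^f=\{s_1<\dots<s_k\}$, with $s_0=0$ and $s_{k+1}=\infty$. Then $I^g$ is obtained by subtracting 2 from $s_{u+1},\dots,s_w$.

For $\nu=1,2$, let $a_\nu$ and $b_\nu$ be the positions in $T'$ of $f(y_\nu)$ and $g(y_\nu)$, under the respective deletions. The hypothesis gives $a_\nu\approx b_\nu$ in $T'$. Moreover,
$$s_u<a_\nu<s_{u+1},\qquad s_w-2<b_\nu<s_{w+1}.$$
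Since $b_1\ne b_2$, some $b_\nu$ is at least $s_w$. Sliding along the corresponding interval subtracts 1 from exactly $s_{u+1},\dots,s_w$. Since $a_1\ne a_2$, some $a_\nu$ is less than $s_{u+1}-1$. Sliding along its interval subtracts 1 from the same elements again. These two slides carry $I^f$ to $I^g$. ∎

### 3.2 From labellings to orders

Let $\tau$ be a $\mu$-coherent labelling of $V$, and put $T=\tau(V)$ and $n=|V|$. For $Y\subseteq V$, an injection $f:Y\to[n]$ is *faithful* if
$$\tau(V\setminus Y')=T-f(Y')\tag{2}$$
for all $Y'\subseteq Y$. Every set of at most $\mu$ elements has a faithful injection.

**Lemma 4.** *If $\mu>\kappa$ and the injection $f$ satisfies (2) whenever $|Y'|\le\kappa$, then $f$ is faithful.*

*Proof.* Let $Y'$ be a minimal set violating (2). Split it into disjoint sets $Y_0$ and $Y_1$, with $|Y_1|=\kappa+1$. Put $Z=V\setminus Y_0$ and $T'=\tau(Z)=T-f(Y_0)$. After renumbering, $f$ induces an injection $f'$ of $Y_1$ into the domain of $T'$.

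Coherence gives an injection $g$ with $\tau(Z\setminus Y'')=T'-g(Y'')$ for all $Y''\subseteq Y_1$. By minimality, $T'-f'(Y'')=T'-g(Y'')$ for all proper subsets $Y''$. Lemma 3 extends this equality to $Y_1$. Hence $Y'$ satisfies (2), a contradiction. ∎

**Theorem 1.** *For every $h$ there is a number $\mu(h)$, independent of the signature, with the following property. If $\tau$ is a $\mu(h)$-coherent labelling of a finite set $V$ by types of rank at most $h$, then there is a bijection $\pi:V\to[\,|V|\,]$ such that $\tau(V\setminus Y)=\tau(V)-\pi(Y)$ for all $Y\subseteq V$.*

*Proof.* Put
$$\mu_0=2L+2,\qquad \mu_d=L+(2L)^L\mu_{d-1},\qquad \mu=\mu(h)=\mu_{2L(L+1)+1}.$$
All these numbers exceed $\kappa$. For $v\in V$, let $P(v)$ be the class of the points $i$ with $T-\{i\}=\tau(V\setminus\{v\})$, and put $V_P=\{v:P(v)=P\}$. A faithful injection sends $v$ into $P(v)$. In particular, $|V_P|\le 2L$ for every small class $P$.

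*Step 1: $|V_P|\le|P|$ for every large class $P$.*

Suppose that $Y\subseteq V_P$ has $|P|+1$ elements. By (∗), deleting any $j$ points of $P$ from $T$ gives one and the same type $T_j$. By coherence, (∗), and Lemma 4, every injection of a proper subset $Y'$ of $Y$ into $P$ is faithful. Hence $\tau(V\setminus Y')=T_{|Y'|}$.

Let $e=|P|-(2L+1)$, and let $Z$ be obtained from $V$ by removing $e$ elements of $Y$. In $\tau(Z)=T_e$, the class $P$ has shrunk to an interval $P'$ of $2L+1$ points. Each of the remaining $2L+2$ elements $v$ of $Y$ satisfies $\tau(Z\setminus\{v\})=T_{e+1}$. By coherence at $Z$, the class of $T_e$ that includes $P'$ has at least $2L+2$ points. By Lemma 2(a) it contains a neighbour of $P'$, say the right one.

Let $x=\max P$, and view $T_e$ as $T$ without the first $e$ points of $P$. A permutation of $P$ fixing $x$ moves any given $x$-pair of $T$ into $T_e$, where its two sets have equal colours. So $x\approx x+1$ in $T$, contrary to $x=\max P$.

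*Step 2: gluing.*

By Step 1 we can fix an injection $V_P\to P$ for each large class $P$. Let $f_0$ be the union of these injections. A *realization* is a faithful injection that agrees with $f_0$ wherever both are defined. By (∗), every set of at most $\mu$ elements has a realization. We say that a realization of $\Delta$ *extends to* $Y$ if it is the restriction of a realization of $\Delta\cup Y$.

Let $H_v$ be the span of $P(v)$ if this class is small, and let $H_v=\{f_0(v)\}$ otherwise. A realization has at most $2L$ possible values at $v$, all in $H_v$. Call $v$ and $v'$ adjacent if $H_v\cap H_{v'}\ne\emptyset$.

*Claim.* Let $f$ be a realization of $\Delta$, and let $Y\subseteq V\setminus\Delta$. If $f$ extends to every connected component of $Y$ and to every subset of $Y$ with at most $\kappa$ elements, then it extends to $Y$.

Let $Y_1,Y_2,\dots$ be the components. The sets $H_i=\bigcup_{v\in Y_i}H_v$ are pairwise disjoint intervals. Choose an extension of $f$ to each component. Their union $f^*$ is injective.

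By Lemma 4, it suffices to check (2) for a set $S=S_0\cup S_1\cup S_2\cup\cdots$ of at most $\kappa$ elements, where $S_0\subseteq\Delta$ and $S_i\subseteq Y_i$. Let $g$ extend $f$ to $S\setminus S_0$. For each $i\ge1$,
$$T-\bigl(f(S_0)\cup f^*(S_i)\bigr)=\tau\bigl(V\setminus(S_0\cup S_i)\bigr)=T-\bigl(f(S_0)\cup g(S_i)\bigr).$$
Both $f^*(S_i)$ and $g(S_i)$ lie in $H_i$, so the increasing bijection between the two complements fixes every point outside $H_i$. The outer equality therefore survives if we also delete, on both sides, any set disjoint from $H_i$. Replacing $f^*$ by $g$ on one $S_i$ at a time, we obtain $T-f^*(S)=T-g(S)=\tau(V\setminus S)$. This proves the claim.

*Step 3: induction on depth.*

Say that $Y$ has *depth at most $d$* if each point of $[n]$ lies in $H_v$ for at most $d$ elements $v\in Y$. We prove the following by induction on $d$, in the manner usual for bounded tree-depth (cf. [16]):

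> If $f$ is a realization of $\Delta$, the set $Y\subseteq V\setminus\Delta$ has depth at most $d$, and $f$ extends to all subsets of $Y$ with at most $\mu_d$ elements, then $f$ extends to $Y$.

For $d=0$ the set $Y$ is empty. Let $d>0$. By the claim we may assume that $Y$ is connected. There is $\Delta'\subseteq Y$, with $|\Delta'|\le L$, whose intervals cover those of $Y$. This is clear if $|Y|=1$. Otherwise the intervals $\{f_0(v)\}$ lie inside the spans of small classes in the family, these spans are still connected, and Lemma 2(c) applies. The set $Y\setminus\Delta'$ has depth at most $d-1$.

There are at most $(2L)^L$ extensions of $f$ to $\Delta'$. Suppose that each of them fails to extend to some subset of $Y\setminus\Delta'$ with at most $\mu_{d-1}$ elements. The union of these subsets with $\Delta'$ has at most $\mu_d$ elements, and $f$ does not extend to it, a contradiction. So the induction hypothesis applies to one of these extensions, and $f$ extends to $Y$.

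By Lemma 2(b), $V$ has depth at most $2L(L+1)+1$. Hence the empty realization extends to $V$, which gives $\pi$. ∎

## 4 The expressible constructs of bounded rank

**Theorem 2.** *A construct of rank at most $h$ is expressible in 3LQS if and only if it is a monadic projection of $\mathrm{Forb}_h(\Gamma)$, for some r.e. set $\Gamma$ of patterns. In that case it is expressed by a formula whose quantifier prefixes have length bounded in terms of $h$ alone.*

We proceed as follows:

(a) we bring formulae to a normal form and state a compactness lemma;

(b) we extract $\Gamma$ from a formula;

(c) we construct a formula from $\Gamma$, using Theorem 1.

### 4.1 Normalized formulae

A formula is *normalized* if it is a single level 2 atom $\psi\equiv(\forall Z_1)\dots(\forall Z_m)\varphi$ without free individual variables. Every expressible construct is expressed by such a formula.

To see this, first push the outer negations to the atoms. Replace each negated level 2 atom by its negated matrix, with fresh free set variables. Then move the remaining set quantifiers, renamed apart, to the front. Next, for each free individual variable $x$, add to the matrix the conjunct $|Y_x|=1$, with $Y_x$ fresh. By case distinction, pull out of each individual quantifier the atoms that mention no bound individual variable. Finally, replace $z=x$, $x=y$, and $x\in X$ by $z\in Y_x$, $Y_x=Y_y$, and $Y_x\subseteq X$, respectively.

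Fix a normalized $\psi$. We count $X_0$ and the variables of $\sigma$ among its free variables. Let $n\ge1$ bound the length of its individual prefixes. The truth of $\varphi$ at sets $U_1,\dots,U_m$ depends only on their *profile*, which consists of:

- the memberships of the sets $U_i$ and $MX$ in the collections $MC$, for $X$ and $C$ free in $\psi$;
- the numbers $\min(n,|Q|)$, for the cells $Q$ of the Venn diagram of all these sets.

A *frame* consists of a nonempty domain $D$, values $MX$ for the free set variables, and a prescribed trace on $\mathrm{pow}(MX_0)$ for each $A_j$. Its *regions* are the Venn cells of the sets $MX$. An *algebra* is a finite Boolean subalgebra $\mathfrak B$ of $\mathrm{pow}(D)$ containing all the sets $MX$.

A *solution on $\mathfrak B$* assigns subsets of $\mathfrak B$ to the collection variables, in agreement with the prescribed traces, so that $\varphi$ holds for all $U_1,\dots,U_m\in\mathfrak B$. Individual quantifiers still range over $D$.

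**Lemma 5.** *If every algebra of a frame has a solution, then the frame extends to a model of $\psi$.*

*Proof.* Treat each statement $U\in MC$, for $U\subseteq D$, as a propositional variable. The instances of $\varphi$ and the prescribed memberships are propositional formulae. Any finitely many of them mention only sets from one algebra. The claim follows by propositional compactness. ∎

### 4.2 From formulae to patterns

Let the normalized formula $\psi$ express a construct of rank at most $h$, and take $n>h$. Enlarge the signature by all free set variables of $\psi$ other than $X_0$, and let $\mathcal K$ be the class of traces in this signature. The original construct is a monadic projection of $\mathcal K$. We show that $\mathcal K=\mathrm{Forb}_h(\Gamma)$ for an r.e. set $\Gamma$.

Read $\psi$ as a two-sorted first-order sentence, with constants for its free set variables and unary predicates for its collection variables. Let $\Theta$ be its conjunction with the following axioms:

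- extensionality;
- existence of the empty set, singletons, binary unions, and complements;
- every subset of $X_0$ that belongs to some $A_j$ has at most $h$ elements.

That the trace contains a given pattern is a first-order statement. Let $\Gamma$ consist of the patterns for which $\Theta$ refutes this statement. Then $\Gamma$ is r.e. and $\mathcal K\subseteq\mathrm{Forb}_h(\Gamma)$.

Conversely, let $S\in\mathrm{Forb}_h(\Gamma)$ have domain $E$, and let $J$ index its finite regions. If the finite set $V\subseteq E$ includes these regions, then $(S[V],J)\notin\Gamma$. By first-order completeness and compactness, $\Theta$ has a model $\mathcal N$ such that:

- $E\subseteq X_0^{\mathcal N}$;
- $\mathcal N$ and $S$ give the same colours to the finite subsets of $E$;
- each finite region of $S$ equals the corresponding region of $\mathcal N$.

By extensionality, the sets of $\mathcal N$ may be identified with subsets of its domain $D'$ of individuals. They form a field of sets containing all finite sets.

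Define a frame on $D=E\cup(D'\setminus X_0^{\mathcal N})$ by restricting the set constants of $\mathcal N$ and prescribing the collections of $S$. Each region $R$ of the frame is included in the corresponding region $R'$ of $\mathcal N$, and $R=R'$ if $R$ is finite. In particular, $D\ne\emptyset$.

Let $\mathfrak B$ be an algebra of this frame. Map each finite atom of $\mathfrak B$ to itself. In each infinite region $R$, map all the infinite atoms but one to $n$-element subsets of themselves, and map the last one to what is left of $R'$. This defines a Boolean embedding $\eta$ of $\mathfrak B$ into the sets of $\mathcal N$. It respects the set constants, preserves $\min(n,|U|)$, and fixes every set with fewer than $n$ elements.

Put $U$ in $C$ exactly when $\eta(U)\in C^{\mathcal N}$. Profiles are preserved, so $\varphi$ holds on $\mathfrak B$. The prescribed traces are respected: subsets of $E$ with at most $h$ elements are fixed by $\eta$, and larger ones belong to no $A_j$ on either side. Thus $\mathfrak B$ has a solution, and $S\in\mathcal K$ by Lemma 5.

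### 4.3 From patterns to formulae

Let $\Gamma$ be r.e. It suffices to express $\mathrm{Forb}_h(\Gamma)$, because a formula expressing a construct also expresses its monadic projections. The formula will be the conjunction of the conditions introduced below. In displayed conditions, the variables named $Z$ or $W$ are universally quantified.

**Counters.** We use set variables $N_1,\dots,N_k$, with $k$ large enough for the finitely many machines needed below. Put $N_0=X_0$ and $N=N_1\cup\dots\cup N_k$, and require $N_0,\dots,N_k$ to be pairwise disjoint. Write $Z\lessdot Z'$ for $Z\subseteq Z'\wedge|Z'\setminus Z|=1$, and write $Z\lessdot_i Z'$ if moreover $Z'\setminus Z\subseteq N_i$. We require
$$\emptyset\in B_{\rm fin},\qquad Z\in B_{\rm fin}\wedge Z\lessdot Z'\to Z'\in B_{\rm fin},\qquad N_i\notin B_{\rm fin}\quad(1\le i\le k).\tag{3}$$
In any model of (3), all finite sets belong to $B_{\rm fin}$, so $N_1,\dots,N_k$ are infinite. The *intended* value of $B_{\rm fin}$ is the collection of all finite sets.

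Let $R\subseteq\mathbb N^{s+1}$ be r.e. There is a counter machine [15] that halts from the counter values $(a_0,\dots,a_s,0,\dots,0)$ exactly when $(a_0,\dots,a_s)\in R$. We may assume that it never increments counter 0, since it can begin by moving the content of that counter elsewhere. For each instruction $q$ we take a fresh collection variable $B_q$ and impose the following conditions.

- If $q$ increments counter $i$ and goes to $q'$:
$$Z\lessdot_i Z'\wedge Z'\in B_{q'}\to Z\in B_q.$$
- If $q$ goes to $q'$ when counter $i$ is zero, and otherwise decrements it and goes to $q''$:
$$Z\cap N_i=\emptyset\wedge Z\in B_{q'}\to Z\in B_q,\qquad Z'\lessdot_i Z\wedge Z'\in B_{q''}\to Z\in B_q.$$
- If $q$ halts: $Z\in B_{\rm fin}\to Z\in B_q$.

Let $B_R$ be the variable of the initial instruction, and let $U\subseteq N_0\cup\dots\cup N_s$. Induction on the length of a halting computation shows that, in every model,
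$$U\text{ is finite and }(|U\cap N_0|,\dots,|U\cap N_s|)\in R\ \Longrightarrow\ U\in B_R.\tag{4}$$
The intended value of $B_q$ consists of the finite sets $U$ such that the machine halts from $q$ with counter values $|U\cap N_i|$. The intended values satisfy the conditions and make (4) an equivalence.

**Labels.** Enumerate all types effectively as $T^1,T^2,\dots$, in order of size. Let $b(a)$ be the number of types of size at most $a$, and let $R_0=\{(a,b(a)):a\in\mathbb N\}$. With a fresh collection variable $C$, we require
$$\begin{aligned}
&|Z\setminus Z'|=1\wedge|Z'\setminus Z|=1\wedge Z\triangle Z'\subseteq N\to(Z\in C\leftrightarrow Z'\in C),\\
&Z\subseteq X_0\to Z\notin C,\\
&Z\subseteq X_0\cup N_1\wedge Z\in B_{R_0}\to Z\in C.
\end{aligned}\tag{5}$$

Consider any model, and put $E=MX_0$. For finite $Z\subseteq E$ and finite $W\subseteq N$, the truth of $Z\cup W\in C$ depends only on $Z$ and $|W|$. It is false for $|W|=0$ and true for $|W|=b(|Z|)$. Let $\ell(Z)\ge1$ be the least value of $|W|$ for which it is true, and put $\tau(Z)=T^{\ell(Z)}$.

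Conversely, given any function $\ell$ with $1\le\ell(Z)\le b(|Z|)$, the intended value of $C$ is
$$\{Z\cup W: Z\subseteq E\text{ and }W\subseteq N\text{ are finite, and }|W|\ge\ell(Z)\}.$$
Together with the other intended values, it satisfies (5).

**Rules.** Let $\lambda_i$ abbreviate
$$Z_i\subseteq X_0\ \wedge\ W_i\subseteq N_i\ \wedge\ W_i'\lessdot W_i\ \wedge\ Z_i\cup W_i\in C\ \wedge\ Z_i\cup W_i'\notin C.$$
Let $\chi(Z_1,\dots,Z_s)$ be a propositional combination of level 1 atoms, and let $R\subseteq\mathbb N^s$ be r.e. The *rule* $(\chi,R)$ is the condition
$$\chi\wedge\lambda_1\wedge\dots\wedge\lambda_s\to W_1\cup\dots\cup W_s\notin B_{\{0\}\times R}.$$
In every model it implies the following statement:

(†) *No finite sets $Z_1,\dots,Z_s\subseteq E$ satisfying $\chi$ have $(\ell(Z_1),\dots,\ell(Z_s))\in R$.*

Indeed, we can satisfy $\lambda_i$ with $|W_i|=\ell(Z_i)$ and then apply (4). Under the intended values, $\lambda_i$ forces $Z_i$ and $W_i$ to be finite and $|W_i|=\ell(Z_i)$. In that case the rule is equivalent to (†).

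**Construction of the formula.** We require $Z\subseteq X_0\wedge Z\in A_j\to|Z|\le h$ for every $j$. We then add rules stating the following, for finite $Z\subseteq E$.

- **R1.** The type $\tau(\emptyset)$ has size 0.
- **R2.** If $|Z|\le h$, the colour of $Z$ in the trace equals the colour, in $\tau(Z)$, of the whole domain of $\tau(Z)$.
- **R3.** For $1\le t\le\mu(h)$ and distinct $v_1,\dots,v_t\in Z$, there is an injection $f$ of $[t]$ into the domain of $\tau(Z)$ such that $\tau(Z\setminus\{v_j:j\in H\})=\tau(Z)-f(H)$ for all $H\subseteq[t]$.
- **R4.** If $Z$ includes the regions indexed by $J$, there is no $(F,J)\in\Gamma$ with $F\cong\tau(Z)$.

R1 is a single rule. R2 takes one rule for each colour, and R4 one for each $J$. R3 takes one rule for each $t$, with variables $Z_H$ for $H\subseteq[t]$. Its formula $\chi$ says that the sets $Z_\emptyset\setminus Z_{\{j\}}$ are pairwise disjoint singletons, and that $Z_H$ is $Z_\emptyset$ minus those with $j\in H$. The forbidden sets of labels are decidable for R1–R3 and r.e. for R4.

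The resulting formula $\psi_\Gamma$ has set prefixes of length at most $5\cdot2^{\mu(h)}+1$ and individual prefixes of length at most $h+1$.

**Correctness of the construction.** Let $S\in\mathrm{Forb}_h(\Gamma)$ have domain $E$. Choose a linear order of $E$. For finite $Z\subseteq E$, let $\tau(Z)$ be the type obtained by numbering $S[Z]$ increasingly, and let $\ell(Z)$ be its index. Adjoin disjoint infinite sets $N_1,\dots,N_k$, and give all auxiliary collections their intended values. Statements R1–R4 hold, so we obtain a model of $\psi_\Gamma$ with trace $S$.

Conversely, let $S$ be the trace of a model of $\psi_\Gamma$. It has rank at most $h$. By R1 and the case $t=1$ of R3, each $\tau(Z)$ has size $|Z|$. By R3, the restriction of $\tau$ to the subsets of any finite $V\subseteq E$ is a $\mu(h)$-coherent labelling. Let $\pi$ be given by Theorem 1. For $I\subseteq V$ with $|I|\le h$, we have
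$$\tau(I)=\tau(V)-\pi(V\setminus I).$$
By R2, the colour of $I$ in $S$ is then the colour of $\pi(I)$ in $\tau(V)$. Hence $S[V]\cong\tau(V)$, and R4 shows that $S$ contains no pattern from $\Gamma$.

This completes the proof of Theorem 2. ∎

## 5 Applications and limits of the characterization

### 5.1 Hereditary properties and finite constraints

**Corollary 1.** *Let $\mathcal F$ be an isomorphism-closed class of finite systems of rank at most $h$.*

*(a) $\mathcal F$ is the class of finite members of an expressible construct if and only if the finite systems outside $\mathcal F$ are r.e.*

*(b) If $\mathcal F$ is closed under subsystems, the same condition is necessary and sufficient for the expressibility of the class of all systems of rank at most $h$ whose finite subsystems lie in $\mathcal F$.*

*Proof.* For sufficiency, forbid the patterns $(F,J)$ with $F\notin\mathcal F$, taking $J=\{0,1\}^r$ in (a) and $J=\emptyset$ in (b).

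For necessity, conjoin the bound on the rank and apply Theorem 2. A finite system of rank at most $h$ lies outside a monadic projection of $\mathrm{Forb}_h(\Gamma)$ exactly when each of its finitely many expansions contains a pattern from $\Gamma$. This is an r.e. condition. ∎

Part (b) is an analogue for 3LQS of the Kleene–Craig–Vaught theorem. For example, a single formula says of a possibly infinite graph that all its finite induced subgraphs are unit distance graphs in the plane. By (a), every decidable condition on the sizes of the regions, such as $|X_1|\cdot|X_2|=|X_3|$, can be imposed on finite systems.

### 5.2 General union

By Corollary 1(a), the relation $X=\bigcup A$ can be imposed on finite systems of bounded rank. On arbitrary systems this is impossible.

**Corollary 2.** *The construct $X=\bigcup A$ is not expressible in 3LQS. Neither is its restriction to systems of rank at most 2.*

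*Proof.* Since the bound on the rank is expressible, it suffices to treat the restriction. Suppose that it is a monadic projection of $\mathrm{Forb}_2(\Gamma)$. Let $E=X=\mathbb N$ and $A=\{\{2i,2i+1\}:i\in\mathbb N\}$, and expand this system to some $S\in\mathrm{Forb}_2(\Gamma)$.

Delete a point $v$ from an infinite region of $S$. That region remains infinite, so every pattern contained in the smaller system is contained in $S$. The smaller system therefore also belongs to $\mathrm{Forb}_2(\Gamma)$. But in it the partner of $v$ belongs to $X$ and to no member of $A$, a contradiction. ∎

Thus the extension by general union proposed in [4] cannot be obtained by relaxing the linking condition or by adding auxiliary variables.

### 5.3 Collections of unbounded rank

Let $\mathcal K_\partial$ be the class of systems $(E,A)$ in which no finite set $V$ with $|V|\ge3$ has all its subsets of size $|V|-1$ in $A$. This class is defined by a decidable family of forbidden finite subsystems, and its restriction to each rank is expressible.

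**Theorem 3.** *The construct $\mathcal K_\partial$ is not expressible. In fact, an expressible construct that contains all the members of $\mathcal K_\partial$ of finite rank also contains a system of finite rank outside $\mathcal K_\partial$.*

We use the following case of the theorem of Nešetřil and Rödl [17]. Let $k\ge2$, and let $\mathcal C_k$ be the class of finite linearly ordered $k$-uniform hypergraphs with no complete subhypergraph on $k+1$ vertices. For all $F,B\in\mathcal C_k$ and $q\ge1$, there is $G\in\mathcal C_k$ such that every map from the induced ordered copies of $F$ in $G$ to $[q]$ is constant on those lying in some induced ordered copy of $B$.

*Proof of Theorem 3.* Let the construct be expressed by a normalized formula $\psi\equiv(\forall Z_1)\dots(\forall Z_m)\varphi$, and put $k=\max(m,2)$.

Let $B\in\mathcal C_k$ have $k+1$ vertices and all possible edges but one. Apply the theorem above successively, with $F$ ranging over the edgeless hypergraphs on $1,\dots,k-1$ vertices and the single edge. For each $q$ this gives $G_q\in\mathcal C_k$ with the following property. For every map $\gamma$ on the sets of vertices of $G_q$ with at most $q$ values, there is a copy $V$ of $B$ on which $\gamma(Y)$ depends only on $|Y|$, provided that $Y\subseteq V$ is not the missing edge.

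The disjoint union $(E,A)$ of the hypergraphs $G_q$ belongs to $\mathcal K_\partial$ and has rank $k$. It is therefore the trace of a model $\mathcal M=(D,M)$ of $\psi$.

*Filling in an edge on one algebra.* Let $\mathfrak B$ be an algebra of $\mathcal M$. For $Y\subseteq D$, let $\gamma(Y)$ record which members of $\mathfrak B$ include $Y$. Let it also record which of the statements $O\triangle Y\in MC$ hold, for $O\in\mathfrak B$ and $C$ a collection variable of $\psi$.

Choose $q$ so large that $\gamma$ has at most $q$ values and $G_q$ misses all finite atoms of $\mathfrak B$. Take $V$ in $G_q$ as above. It lies in a single infinite atom of $\mathfrak B$, and hence in a region $R(\mathfrak B)$ of $\mathcal M$. Let $Y^-=V\setminus\{v_0\}$ be its missing edge, and let $Y^+$ be one of its edges.

Let $\mathfrak B'$ be generated by $\mathfrak B$ and the singletons from $V$. Its members are uniquely of the form $O\triangle Y$, with $O\in\mathfrak B$ and $Y\subseteq V$. Modify the collections on $\mathfrak B'$ by giving each $O\triangle Y^-$ the memberships of $O\triangle Y^+$. The only effect on the trace is to add the edge $Y^-$. Indeed, for $O\ne\emptyset$, neither of these two sets is an edge.

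We claim that $\varphi$ still holds for all $U_i=O_i\triangle Y_i\in\mathfrak B'$, where $1\le i\le m$. Since $|V|>m$, there is $v\in V$ such that $V\setminus\{v\}$ is none of the $Y_i$. Let $\rho$ be the permutation of $D$ that exchanges $v$ and $v_0$. It fixes every member of $\mathfrak B$, and no $\rho Y_i$ equals $Y^-$. By the choice of $V$, the old memberships of $\rho U_i=O_i\triangle\rho Y_i$ are the new memberships of $U_i$. So the new profile of $U_1,\dots,U_m$ is the old profile of $\rho U_1,\dots,\rho U_m$, which proves the claim.

*Passing to the limit.* The algebras are directed by inclusion and there are finitely many regions. Hence some region $R$ equals $R(\mathfrak B)$ for a cofinal family of algebras $\mathfrak B$. Form a new frame by adding to $R$ a set $V^*$ of $k+1$ new points, and adding to $A$ all the $k$-element subsets of $V^*$.

Every algebra of the new frame is included in
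$$\mathfrak B^*=\{O\cup Y:O\in\mathfrak B,\ Y\subseteq V^*\}$$
for some $\mathfrak B$ in the cofinal family. Let $V$ and $\mathfrak B'$ correspond to this $\mathfrak B$, and fix a bijection $\theta:V^*\to V$. The map $O\cup Y\mapsto(O\setminus V)\cup\theta Y$ is a Boolean isomorphism from $\mathfrak B^*$ onto $\mathfrak B'$. It respects the free set variables, finite cardinalities, and infiniteness. It also carries the new trace to the modified trace above.

Thus $\mathfrak B^*$ has a solution, and by Lemma 5 the new frame extends to a model of $\psi$. Its trace has rank $k$, and the set $V^*$ shows that it is not in $\mathcal K_\partial$. ∎

## 6 Conclusions and future work

We have characterized the constructs of bounded rank that are expressible in 3LQS with auxiliary variables and individuals. They are the monadic projections of the classes defined by r.e. families of forbidden patterns. They include every class of hypergraphs of bounded rank defined by an r.e. list of forbidden finite induced subhypergraphs, and they exclude general union. Without a bound on the rank, even a decidable list of forbidden subsystems may fail to be expressible.

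Several questions remain open. Our value of $\mu(h)$ is very large, and we do not know the least value for which Theorem 1 holds. We also do not know whether auxiliary individuals can be avoided when all the systems in a construct are infinite, as they can in the Kleene–Craig–Vaught theorem. Finally, it would be useful to have characterizations for constructs of unbounded rank and for the conjunctively linked fragment.
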